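# Sharp Stability of Graph Diffusion History Reconstruction from a Single Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

Epidemics, rumors and malware are often noticed only after they have spread, so their past must be inferred from one late snapshot, using rates that are themselves estimates. Qiu et al. (KDD 2023) reconstruct the past from posterior expected hitting times. Their main theorem states that these have gradient $O(1)$ in the SIR rates, provided that the rates tend to zero and the initial counts are fixed. The hidden constant depends on the instance, so the theorem does not say how accurate the rates must be.

In this paper, we determine the required accuracy and remove both assumptions. For a graph with $n$ nodes and $m$ edges and a timespan $T$, we prove:

(a) a stability bound for all rates, initial distributions and snapshots. With fixed counts, the derivative in the infection rate is at most $mT^2/(4(1-\beta^{\mathtt I}))$, and the constant $1/4$ is optimal;

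(b) for snapshots generated by the model, a relative rate error $\varepsilon$ costs only $O(n\varepsilon^2)$ in normalized squared error, whatever $m$ and $T$ are;

(c) no reconstruction method guarantees better than order $\min\{1,n\varepsilon^2\}$.

Thus relative accuracy $o(n^{-1/2})$ is necessary and sufficient in the worst case. We also show that it is NP-hard to decide whether the maximum likelihood infection rate is near $0$ or near $1$.

## 1 Introduction

Knowing who was infected when helps to trace an outbreak, audit a response and plan the next one. Usually only the present states of the nodes are available. Qiu et al. [1] formalized the recovery of the past from these states as the DASH problem. They proposed the *barycenter formulation*, which outputs the rounded posterior expectations of the infection and recovery times.

The support for this formulation is their stability theorem [1, Theorem 4]: if the numbers of initially infected and recovered nodes are fixed, these expectations have gradient $O(1)$ as the rates tend to zero. We know of no later strengthening. The theorem leaves three questions open. **(i) Scope.** It says nothing about a given positive rate. It also excludes the soft initial distribution that their algorithm uses. **(ii) Size.** Its constant is not quantified, so it gives no error tolerance for a given graph. **(iii) Optimality.** Another formulation might tolerate much larger errors.

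We answer all three questions. Our contributions are as follows.

- **Exact worst-case stability.** We bound the change of the entire posterior for all rates, initial distributions and snapshots (Theorem 1). The resulting gradient bounds have optimal constants (Theorem 2). For any one snapshot, large sensitivity is confined to a small set of infection rates (Theorem 3).
- **A square-root law.** For a snapshot generated by the model, the Lipschitz constant with respect to relative error is of order at most $\sqrt n$. This holds for all estimates simultaneously, including those computed from the snapshot (Theorem 4).
- **Minimax optimality.** A matching lower bound holds for all reconstruction methods, near every fixed pair of rates and for every timespan. It also holds for a single uniformly random source (Theorem 5).
- **Inapproximability.** We strengthen the hardness of parameter estimation in [1] from exponentially small error to almost the whole parameter range (Theorem 6).

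## 2 Problem Definition

In this section, we fix the model, which is that of [1], and define the quantities to be bounded.

### 2.1 Preliminaries

**Diffusion model.** The graph is undirected, with $n$ nodes and $m$ edges. A *history* $\boldsymbol Y=(\boldsymbol y_0,\dots,\boldsymbol y_T)$, $T\ge1$, assigns each node a state $\mathtt S$, $\mathtt I$ or $\mathtt R$ at each time. The initial snapshot $\boldsymbol y_0$ has a known distribution $\pi$. The parameters are $\boldsymbol\beta=(\beta^{\mathtt I},\beta^{\mathtt R})=(b,r)\in(0,1)^2$.

In each step, a susceptible node with $j$ infected neighbors becomes infected with probability $1-(1-b)^j$. Then each infected node, including a newly infected one, recovers with probability $r$. All these choices are independent. We write $P_{\boldsymbol\beta}$ for the resulting law. The SI model has $r=0$; for it, all terms involving recovery are to be omitted.

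We say that $\pi$ has *fixed counts* if the numbers of initially infected and initially recovered nodes are deterministic. Throughout, $\boldsymbol y$ is a value of $\boldsymbol y_T$ with positive probability.

| Symbol | Meaning |
|---|---|
| $\lambda,\ \mu$ | the hazards $-\log(1-b)$ and $-\log(1-r)$ |
| $k=k(\boldsymbol y)$ | the number of nodes that are not susceptible in $\boldsymbol y$ |
| $\sigma^{\mathtt I}$ | maximum minus minimum number of initially non-susceptible nodes, over feasible histories ending in $\boldsymbol y$ |
| $\sigma^{\mathtt R}$ | the same for initially recovered nodes |
| $d_{\boldsymbol y}(\boldsymbol\beta,\widehat{\boldsymbol\beta})$ | total variation distance between $P_{\boldsymbol\beta}[\,\cdot\mid\boldsymbol y]$ and $P_{\widehat{\boldsymbol\beta}}[\,\cdot\mid\boldsymbol y]$ |

**Hitting times.** Let $h_u^{\mathtt I}$ be the first time at which $u$ is not susceptible, and $h_u^{\mathtt R}$ the first time at which it is recovered. Each equals $T+1$ if there is no such time. Put
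$$\bar h_u^x(\boldsymbol\beta,\boldsymbol y):=\mathbb E_{\boldsymbol\beta}[h_u^x\mid\boldsymbol y],\qquad x\in\{\mathtt I,\mathtt R\}.$$
Given $\boldsymbol y$, each hitting time is constant or lies in $[0,T]$. Hence
$$|\bar h_u^x(\widehat{\boldsymbol\beta},\boldsymbol y)-\bar h_u^x(\boldsymbol\beta,\boldsymbol y)|\le T\,d_{\boldsymbol y}(\boldsymbol\beta,\widehat{\boldsymbol\beta}).\tag{1}$$

### 2.2 Problem Statement

We measure the error of an estimate by
$$\operatorname{err}(\boldsymbol\beta,\widehat{\boldsymbol\beta}):=\max\{|\widehat\lambda/\lambda-1|,\ |\widehat\mu/\mu-1|\}.$$
For small rates, this is essentially the relative error of $b$ and $r$. For vectors of hitting times we use the NRMSE norm of [1]:
$$\|\boldsymbol v\|^2:=\frac1{2n(T+1)^2}\sum_{u,x}(v_u^x)^2.$$
A *method* $A$ is any map from snapshots to real vectors of hitting times. Its *regret* is its excess risk over an oracle that knows $\boldsymbol\beta$:
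$$\operatorname{Reg}_{\boldsymbol\beta}(A):=\mathbb E_{\boldsymbol\beta}\|A-\boldsymbol h\|^2-\mathbb E_{\boldsymbol\beta}\|\bar{\boldsymbol h}-\boldsymbol h\|^2=\mathbb E_{\boldsymbol\beta}\|A(\boldsymbol y_T)-\bar{\boldsymbol h}(\boldsymbol\beta,\boldsymbol y_T)\|^2.$$

**Problem 1 (Price of estimation error).** *Determine how large $\nabla_{\boldsymbol\beta}\bar h_u^x$ can be, and how large the minimax regret*
$$\mathcal R(\widehat{\boldsymbol\beta},\varepsilon):=\inf_A\ \sup_{\boldsymbol\beta:\ \operatorname{err}(\boldsymbol\beta,\widehat{\boldsymbol\beta})\le\varepsilon}\operatorname{Reg}_{\boldsymbol\beta}(A)$$
*can be. Here $A$ may depend on the graph, $T$, $\pi$, $\widehat{\boldsymbol\beta}$ and $\varepsilon$, and has unlimited computing time.*

## 3 Revisiting the Stability of the Barycenter

In this section, the snapshot is arbitrary, so the results also apply to feasible data that the model did not generate. Section 3.1 finds the exact worst-case constant. Section 3.2 shows that the worst case is rare among infection rates. All proofs are in Appendix B.

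### 3.1 The Exact Worst-Case Constant

Our first result compares the posteriors at any two parameter values.

**Theorem 1 (Stability for all parameters).** *For every graph, $T$, $\pi$, $\boldsymbol y$, $\boldsymbol\beta$ and $\widehat{\boldsymbol\beta}$, we have $d_{\boldsymbol y}(\boldsymbol\beta,\widehat{\boldsymbol\beta})\le\tanh(D/4)$, where*
$$D:=mT|\widehat\lambda-\lambda|+k(T-1)|\widehat\mu-\mu|+\sigma^{\mathtt I}\Big|\log\frac{\widehat b}b\Big|+\sigma^{\mathtt R}\Big|\log\frac{\widehat r}r\Big|.$$
*Consequently, for every $u$ and $x$,*
$$\Big|\frac{\partial\bar h_u^x}{\partial b}\Big|\le\frac T4\Big(\frac{mT}{1-b}+\frac{\sigma^{\mathtt I}}b\Big),\qquad\Big|\frac{\partial\bar h_u^x}{\partial r}\Big|\le\frac T4\Big(\frac{k(T-1)}{1-r}+\frac{\sigma^{\mathtt R}}r\Big).$$

Fixed counts give $\sigma^{\mathtt I}=\sigma^{\mathtt R}=0$, and letting $\boldsymbol\beta\searrow\boldsymbol0$ then recovers [1, Theorem 4]. The next result shows that none of the four terms can be given a smaller coefficient.

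**Theorem 2 (Sharpness).**

*(a) Fix any $\boldsymbol\beta$ and $T$. Over all graphs, initial distributions with fixed counts, snapshots and nodes,*
$$\sup\frac{(1-b)|\partial_b\bar h_u^{\mathtt I}|}{mT^2}=\frac14,\qquad\text{and, if }T\ge2,\qquad\sup\frac{(1-r)|\partial_r\bar h_u^{\mathtt I}|}{kT(T-1)}=\frac14.$$

*(b) There is an absolute constant $c>0$ with the following property. For every $T$, there are arbitrarily large instances with maximum degree $3$ and with $\pi$ uniform on the source sets of a given size, in which $\lim_{\boldsymbol\beta\searrow\boldsymbol0}\partial_b\bar h_u^{\mathtt I}\ge cnT^2$ for at least $cn$ nodes.*

*(c) There is an instance with $T=\sigma^{\mathtt I}=\sigma^{\mathtt R}=1$ in which $\partial_b\bar h_u^{\mathtt I}=-\partial_r\bar h_u^{\mathtt I}=1/(4b)$ whenever $b=r$.*

By (b), the constant hidden in [1] grows like $nT^2$ even on sparse graphs with uniform sources. By (c), its conclusion can fail without fixed counts.

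### 3.2 Stability at Most Infection Rates

Although the worst case is attained, one snapshot cannot attain it over a wide range of rates.

**Theorem 3 (Integrated stability).** *Let $\pi$ have fixed counts and least positive value $\pi_{\min}$, and let $\Delta\ge1$ bound the degrees. Fix $r$ and $\boldsymbol y$, and put*
$$\Lambda:=\log(1/\pi_{\min})+k\log(\Delta T^2)+\mu kT.$$
*Then, for every $u$ and $x$,*
$$\sup_{\lambda>0}\Big|\frac{\partial\bar h_u^x}{\partial\log\lambda}\Big|\le T\Lambda,\qquad\int_0^\infty\Big(\frac{\partial\bar h_u^x}{\partial\log\lambda}\Big)^2\frac{d\lambda}\lambda\le\frac{T^2\Lambda}4.$$

In the SI model with uniform sources, $\Lambda\le2k\log(nT)$, however dense the graph is. The sensitivity then exceeds $CT\sqrt{k\log(nT)}$ only on a set of values of $\log\lambda$ of measure at most $1/(2C^2)$.

## 4 Minimax Optimality of the Barycenter

In this section, the snapshot is generated by the model. Section 4.1 proves a square-root law at every rate. Section 4.2 shows that no method improves on it. Section 4.3 turns to computation.

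### 4.1 Stability for Typical Snapshots

In practice, $\widehat{\boldsymbol\beta}$ is computed from the same snapshot as the posterior. We therefore control all estimates at once, through
$$L_{\boldsymbol\beta}(\boldsymbol y):=\sup_{\widehat{\boldsymbol\beta}\ne\boldsymbol\beta}\frac{d_{\boldsymbol y}(\boldsymbol\beta,\widehat{\boldsymbol\beta})}{\operatorname{err}(\boldsymbol\beta,\widehat{\boldsymbol\beta})}.$$

**Theorem 4 (Square-root law).** *For every graph, $T$, $\pi$ and $\boldsymbol\beta$, every integer $j\ge1$ and every $z>0$,*
$$P_{\boldsymbol\beta}\Big[k(\boldsymbol y_T)\le j\ \text{ and }\ L_{\boldsymbol\beta}(\boldsymbol y_T)>3\sqrt{jz}+\tfrac32z\Big]\le4e^{-z}.$$
*Moreover, $\mathbb E_{\boldsymbol\beta}L_{\boldsymbol\beta}(\boldsymbol y_T)^2\le74n$. Hence, if $\widehat{\boldsymbol\beta}(\boldsymbol y)$ is any estimate with error at most $\varepsilon$, the method $A(\boldsymbol y)=\bar{\boldsymbol h}(\widehat{\boldsymbol\beta}(\boldsymbol y),\boldsymbol y)$ satisfies*
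$$\operatorname{Reg}_{\boldsymbol\beta}(A)\le\min\{1,\ 74n\varepsilon^2\}.$$

These bounds do not involve the edges, the timespan, the rates or the initial distribution. In particular, they cover the soft initial distribution of [1]. For small outbreaks, the tail bound replaces $n$ by the outbreak size. If both $A$ and the oracle are rounded to integers, as in [1], the excess risk is at most $18\varepsilon\sqrt n$.

### 4.2 A Matching Lower Bound for All Methods

A method could refine $\widehat{\boldsymbol\beta}$ from the snapshot, average over parameters, or avoid the posterior altogether. None of this improves the guarantee by more than a constant factor.

**Theorem 5 (Minimax lower bound).** *In each setting below, for all large $n$, there is an $n$-node instance such that for every $\varepsilon>0$ some $\widehat{\boldsymbol\beta}$ satisfies*
$$\mathcal R(\widehat{\boldsymbol\beta},\varepsilon)\ge c\min\{1,n\varepsilon^2\}.$$

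*(a) Any $T$ and $\boldsymbol\beta$ are fixed, and $c>0$ depends only on them. The instance has fixed counts, $\widehat r=r$ and $\lambda\le\widehat\lambda\le(1+3/\sqrt n)\lambda$.*

*(b) The model is SI, and $T$ is any integer in $[T_0,n^{1/20}]$. The constants $T_0$ and $c>0$ are absolute. The graph is connected, there is one uniformly random source, and $\widehat b=\Theta(n^{-1/2})$.*

Theorems 4 and 5 show that the worst-case minimax regret is $\Theta(\min\{1,n\varepsilon^2\})$ and that posterior expected hitting times attain it. The idea of the lower bound is to let one hidden bit determine the infection times of a constant fraction of the nodes. The only trace of this bit in the snapshot resembles a relative change of $n^{-1/2}$ in the infection rate.

### 4.3 Complexity Analysis

By Theorem 4, inverse-polynomial accuracy suffices. The hardness proof for maximum likelihood in [1, Theorem 2] needs an exponentially small tolerance and an initial distribution supported on dominating sets. It therefore leaves open whether the maximizer can be computed to a useful accuracy. We rule this out.

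**Theorem 6 (Inapproximability).** *Fix $\delta\in(0,1)$. The following problems are NP-hard under SI and SIR, even when $T=1$, the snapshot is feasible and $\pi$ is uniform on the source sets of a given size.*

*(a) Distinguish instances in which every maximum likelihood infection rate $b\in[0,1]$ is at most $n^{-1+\delta}$ from those in which every one is at least $1-n^{-1+\delta}$.*

*(b) Given $b=1/2$ and a node $u$, distinguish $\bar h_u^{\mathtt I}=0$ from $\bar h_u^{\mathtt I}\ge1-2^{-n/4}$.*

## 5 Related Work

Earlier work falls into two groups: inference for graph diffusion, and the sensitivity of Bayesian procedures.

**Inverse problems on graph diffusion.** The closest work is [1]. Its proof rests on the cancellation of the leading powers of $b$ and $r$ in the posterior, and our Lemma 7 is an exact form of that cancellation. We also follow [1] in reducing from dominating set with $T=1$. Göktürk [2] simplifies a multi-snapshot successor of that method and finds empirically that fixed rates do about as well as fitted ones on standard benchmarks. Altarelli et al. [3] approximate the posterior by belief propagation. Braunstein et al. [4] use the cavity method to study matched and mismatched parameters on random graphs. These studies do not give stability bounds for arbitrary graphs, or minimax lower bounds.

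**Sensitivity of Bayesian inference.** Differentiating a posterior mean to obtain a covariance is standard [5]. Sprungk [6] proves local Lipschitz stability of general posteriors, and Fozunbal [7] relates the regret of a mismatched posterior mean to Fisher information. We borrow four tools:

- The hyperbolic tangent inequality in Lemma 8(a) is due to Cohen and Fausti [8].
- Driving an epidemic by exponential variables goes back to Sellke [9].
- The convexity argument for Theorem 3 is in the spirit of the analysis of cooling schedules [10].
- Lemma 9 uses Le Cam's two-point method [11] and the usual local quadratic expansion of a likelihood.

## 6 Conclusion

We have replaced the asymptotic stability theorem for the barycenter formulation by bounds that hold at all rates and for all initial distributions. For arbitrary snapshots, the gradient bounds have optimal constants. For snapshots generated by the model, the critical relative accuracy is $n^{-1/2}$, and no other method has a better worst-case threshold.

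## References

[1] R. Qiu, D. Wang, L. Ying, H. V. Poor, Y. Zhang, H. Tong. Reconstructing graph diffusion history from a single snapshot. KDD 2023. arXiv:2306.00488.

[2] G. Göktürk. Algorithmic simplification for million-vertex diffusion history reconstruction. arXiv:2608.28955.

[3] F. Altarelli, A. Braunstein, L. Dall'Asta, A. Lage-Castellanos, R. Zecchina. Bayesian inference of epidemics on networks via belief propagation. *Phys. Rev. Lett.* 112, 2014.

[4] A. Braunstein, L. Budzynski, M. Mariani. Statistical mechanics of inference in epidemic spreading. arXiv:2304.06538.

[5] P. Gustafson. Local sensitivity of posterior expectations. *Ann. Statist.* 24, 1996.

[6] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. arXiv:1906.07120.

[7] M. Fozunbal. On regret of parametric mismatch in minimum mean square error estimation. arXiv:1006.1382.

[8] S. N. Cohen, E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

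[9] T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.* 20, 1983.

[10] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM* 56, 2009.

[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[12] M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

## Appendix A. Preliminaries on Trial Records

Write $q:=1-b$, and fix an order of the nodes. We run each step as follows. Each susceptible node in turn makes one infection trial per neighbor that was infected at the start of the step, stopping at its first success. Then each infected node in turn makes one recovery trial. The trials are independent, with success probabilities $b$ and $r$ respectively. This generates $P_{\boldsymbol\beta}$.

A *record* $\omega$ consists of $\boldsymbol y_0$ and the outcomes of all trials made. It determines the history. Let $N^{\mathtt I}$ and $N^{\mathtt R}$ count its successful infection and recovery trials, and let $F$ and $G$ count the failed ones.

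**Lemma 7.** *Every record has probability*
$$P_{\boldsymbol\beta}[\omega]=\pi(\boldsymbol y_0)\,b^{N^{\mathtt I}}r^{N^{\mathtt R}}e^{-\lambda F-\mu G}.$$
*Over feasible records ending in $\boldsymbol y$, the variables $N^{\mathtt I},N^{\mathtt R},F,G$ lie in intervals of lengths $\sigma^{\mathtt I},\sigma^{\mathtt R},mT,k(T-1)$ respectively. With fixed counts,*
$$\partial_\lambda\bar h_u^x=-\operatorname{Cov}(h_u^x,F\mid\boldsymbol y),\qquad\partial_\mu\bar h_u^x=-\operatorname{Cov}(h_u^x,G\mid\boldsymbol y).\tag{2}$$

*Proof.* The formula is the product of the trial probabilities. The variable $N^{\mathtt I}$ is the final minus the initial number of non-susceptible nodes, and $N^{\mathtt R}$ is the same difference for recovered nodes. Each edge carries at most one trial per step, so $0\le F\le mT$. A node ending in $\mathtt I$ fails between $1$ and $T$ recovery trials, and a node ending in $\mathtt R$ fails between $0$ and $T-1$. With fixed counts, $b^{N^{\mathtt I}}r^{N^{\mathtt R}}$ cancels from the posterior, and differentiation gives (2). ∎

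## Appendix B. Proofs

### B.1 Proof of Theorem 1

We start with two facts about reweighting. Part (a) is from [8]; we include a short proof.

**Lemma 8.** *Let $Q'$ have density $w/\mathbb E_Qw$ with respect to a probability measure $Q$, where $w>0$.*

*(a) If $\log w$ takes values in an interval of length $D$, then $d_{\rm TV}(Q,Q')\le\tanh(D/4)$.*

*(b) Always, $d_{\rm TV}(Q,Q')\le\mathbb E_Q|w-1|$.*

*Proof.* Let $f=w/\mathbb E_Qw$. For (a), assume $D>0$. Then $f\in[a,ae^D]$ for some $a$ with $a\le1\le ae^D$. Bound the convex function $(f-1)_+$ by its chord, and use $\mathbb E_Qf=1$:
$$d_{\rm TV}=\mathbb E_Q(f-1)_+\le\frac{e^D+1-ae^D-1/a}{e^D-1}\le\frac{(e^{D/2}-1)^2}{e^D-1}=\tanh\frac D4.$$
For (b), $2d_{\rm TV}\le\mathbb E_Q|f-w|+\mathbb E_Q|w-1|$, and $\mathbb E_Q|f-w|=|1-\mathbb E_Qw|\le\mathbb E_Q|w-1|$. ∎

*Proof of Theorem 1.* By Lemma 7, $\log(P_{\widehat{\boldsymbol\beta}}[\omega]/P_{\boldsymbol\beta}[\omega])$ ranges over an interval of length at most $D$ on feasible records ending in $\boldsymbol y$. Apply Lemma 8(a) to the two posteriors on records. Passing from records to histories does not increase total variation. The gradient bounds follow from (1) by letting $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ along each coordinate. ∎

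### B.2 Proof of Theorem 2

*Proof of (a).* Theorem 1 gives the upper bounds. In both constructions below, $\pi$ is supported on two source sets of equal size. We choose its weights so that the two sets have equal posterior probability at the given $\boldsymbol\beta$.

For the infection rate, take a path $v_0,\dots,v_T$ and attach $M$ leaves to $v_0$. The source is $v_0$ or $v_T$. In the snapshot, the path is infected and the leaves are susceptible. Each source admits one record. Source $v_0$ gives $(h_{v_0}^{\mathtt I},F)=(0,MT)$, and source $v_T$ gives $(T,0)$. By (2), $(1-b)\partial_b\bar h_{v_0}^{\mathtt I}=MT^2/4$. Since $m=M+T$, the ratio tends to $1/4$ as $M\to\infty$.

For the recovery rate, take layers $A,\{v_1\},\dots,\{v_{T-1}\},A'$ with $|A|=|A'|=K$, and join consecutive layers completely. Add a set $B$ of $M$ nodes, each joined to all of $A\cup\{v_1\}$. The source set is $A$ or $A'$, and all nodes end in state $\mathtt I$.

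In either case the infection must advance one layer per step. By symmetry, the nodes outside $B$ contribute the same amount to $G$ in both cases. Given sources $A'$, each node of $B$ is infected at time $T$ and contributes $1$. Given sources $A$, the nodes of $B$ never expose a susceptible node and are conditionally independent. Each is infected at time $1$, and so contributes $T$, with posterior probability at least $1-\eta$, where
$$\eta:=\frac{q^K}{(1-q^K)(1-r)^T}.$$
For $u\in A$, the time $h_u^{\mathtt I}$ is $0$ or $T$ according to the source set. So (2) gives
$$(1-r)|\partial_r\bar h_u^{\mathtt I}|\ge\tfrac14TM(T-1)(1-\eta).$$
Here $k=M+2K+T-1$. Let $M\to\infty$ and then $K\to\infty$. ∎

*Proof of (b).* Put $\ell=2T+1$ and $w=\lfloor T/2\rfloor$, and let $|i|_\ell$ be the distance from $i$ to $\ell\mathbb Z$. Take the cycle $\mathbb Z/s\ell\mathbb Z$. Call $i$ *marked* if $|i|_\ell\le w$, and attach one leaf to each marked node. Let $\pi$ be uniform on source sets of size $s$. In the snapshot, the cycle is infected and the leaves are susceptible.

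The $s$ arcs of radius $T$ around the sources must cover the cycle, so they tile it. Hence the sources form a residue class $j$ modulo $\ell$, and $h_i^{\mathtt I}=|i-j|_\ell$. Put
$$H(j):=\sum_{i=-w}^w|i-j|_\ell.$$
The only failed infection trials are at the leaves, so $F=s((2w+1)T-H(j))$. The count $G$ does not depend on $j$. As $b\to0$, the posterior of $j$ becomes uniform. By (2), the average of $\partial_b\bar h_u^{\mathtt I}$ over marked nodes tends to $s\operatorname{Var}(H)/(2w+1)$.

This variance is positive for each $T$, since
$$H(T)\ge(2w+1)T-w(w+1)>w(w+1)=H(0).$$
By Riemann sums, $\operatorname{Var}(H)/\ell^4$ converges as $T\to\infty$ to the variance of the nonconstant continuous function $t\mapsto\int_{-1/4}^{1/4}\operatorname{dist}(x-t,\mathbb Z)\,dx$ on $[0,1]$. Thus $\operatorname{Var}(H)\ge c'T^4$ for all $T$, with $c'>0$ absolute.

The limiting average is therefore $\Omega(nT^2)$. Each term is at most $mT^2/4=nT^2/4$ by Theorem 1, and a constant fraction of all nodes is marked. So $\Omega(n)$ terms are $\Omega(nT^2)$. ∎

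*Proof of (c).* Take nodes $1,2,3$, the single edge $\{2,3\}$, $T=1$ and $\boldsymbol y=(\mathtt R,\mathtt I,\mathtt I)$. Let $\pi$ be uniform on $(\mathtt I,\mathtt I,\mathtt I)$ and $(\mathtt R,\mathtt I,\mathtt S)$. Their likelihoods are $r(1-r)^2$ and $b(1-r)^2$. Hence $\bar h_3^{\mathtt I}=b/(b+r)$, which has the stated derivatives. ∎

### B.3 Proof of Theorem 3

Consider the feasible records ending in $\boldsymbol y$. Put $\widetilde F=F-\min F$ and
$$\psi(\lambda):=\log\sum_\omega\pi(\boldsymbol y_0)e^{-\mu G}e^{-\lambda\widetilde F}.$$
By Lemma 7, $\psi'=-\mathbb E[\widetilde F\mid\boldsymbol y]\le0$ and $\psi''=\operatorname{Var}(F\mid\boldsymbol y)\ge0$.

Given $\boldsymbol y_0$, a record is determined by the time and position of each node's successful infection trial, together with the recovery times. There are at most $(\Delta T^2)^k$ choices, so $\psi(0)\le k\log(\Delta T^2)$. A record with $\widetilde F=0$ shows that $\psi(\lambda)\ge\log\pi_{\min}-\mu kT$. Thus $\psi(0)-\psi(\lambda)\le\Lambda$ for all $\lambda$.

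Since $\widetilde F\ge0$, equation (2) and convexity give
$$\lambda|\partial_\lambda\bar h_u^x|\le T\lambda\,\mathbb E[\widetilde F\mid\boldsymbol y]=-T\lambda\psi'(\lambda)\le T(\psi(0)-\psi(\lambda))\le T\Lambda.$$
By Cauchy–Schwarz, $(\partial_\lambda\bar h_u^x)^2\le T^2\psi''/4$. Finally, for every $a>0$,
$$\int_0^a\lambda\psi''(\lambda)\,d\lambda=a\psi'(a)+\psi(0)-\psi(a)\le\Lambda.$$
Let $a\to\infty$. ∎

### B.4 Proof of Theorem 4

**Step 1: reduction to $2j$ exponential variables.** Let $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$ be exponential variables of rates $\lambda$ and $\mu$, independent of each other and of $\boldsymbol y_0$. The binary sequence whose gaps between successes are $\lceil\xi_1\rceil,\lceil\xi_2\rceil,\dots$ is i.i.d. Bernoulli$(b)$. Read the successive infection trials of Appendix A from this sequence. Read the recovery trials from the analogous sequence built from the $\eta_i$. The history is then a function of $(\boldsymbol y_0,\xi,\eta)$, and this function does not depend on $\boldsymbol\beta$.

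Consider a record whose final snapshot has $k\le j$. It has at most $j-1$ successful infection trials, since infections require a source. It has at most $j$ successful recovery trials, and no recovery trial can follow a $j$th success. Whether this record occurs is therefore determined by $\boldsymbol y_0$, $\xi_1,\dots,\xi_j$ and $\eta_1,\dots,\eta_j$. Define
$$S:=\lambda\sum_{i\le j}\xi_i-j,\qquad S':=\mu\sum_{i\le j}\eta_i-j,\qquad W:=|S|+|S'|.$$
The law of these variables under $\widehat{\boldsymbol\beta}$ has density proportional to
$$w=\exp\big(-(\widehat\lambda/\lambda-1)S-(\widehat\mu/\mu-1)S'\big)$$
with respect to their law under $\boldsymbol\beta$. This remains true after conditioning on any $\boldsymbol y$ with $k(\boldsymbol y)\le j$. For such $\boldsymbol y$ and every $\widehat{\boldsymbol\beta}$, Lemma 8(b) gives
$$d_{\boldsymbol y}(\boldsymbol\beta,\widehat{\boldsymbol\beta})\le\mathbb E_{\boldsymbol\beta}[e^{\varepsilon W}-1\mid\boldsymbol y],\qquad\varepsilon:=\operatorname{err}(\boldsymbol\beta,\widehat{\boldsymbol\beta}).\tag{3}$$

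**Step 2: one condition for all estimates.** Suppose that $k(\boldsymbol y)\le j$ and $\mathbb E_{\boldsymbol\beta}[e^{W/t}\mid\boldsymbol y]\le2$. If $\varepsilon t\le1$, convexity gives $e^{\varepsilon W}-1\le\varepsilon t(e^{W/t}-1)$, so $d_{\boldsymbol y}\le\varepsilon t$ by (3). If $\varepsilon t>1$, the same bound is trivial. Hence $L_{\boldsymbol\beta}(\boldsymbol y)\le t$.

**Step 3: the tail bound.** We may assume $z>\log4$. For $0<\theta<1$,
$$\mathbb Ee^{\pm\theta S}=\Big(\frac{e^{\mp\theta}}{1\mp\theta}\Big)^j\le\exp\frac{j\theta^2}{2(1-\theta)},$$
and the same holds for $S'$. By independence, $\mathbb Ee^{\theta W}\le4\exp(j\theta^2/(1-\theta))$.

Choose $\theta$ with $\theta/(1-\theta)=\sqrt{z/j}$, and put $B=\exp(z+j\theta^2/(1-\theta))>2$. By Markov's inequality, $\mathbb E[e^{\theta W}\mid\boldsymbol y_T]\le B$ except with probability at most $4e^{-z}$. When this holds, Jensen's inequality gives $\mathbb E[e^{W/t}\mid\boldsymbol y_T]\le B^{1/(\theta t)}=2$ for
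$$t=\frac{\log_2B}\theta=\frac{2\sqrt{jz}+z}{\log2}\le3\sqrt{jz}+\tfrac32z.$$
Step 2 now gives the tail bound.

**Step 4: moments and regret.** Take $j=n$. The tail bound says that $L_{\boldsymbol\beta}$ is stochastically dominated by $3\sqrt{nZ}+\frac32Z$, where $Z-\log4$ is standard exponential. Thus
$$\mathbb EL_{\boldsymbol\beta}^2\le18n\,\mathbb EZ+\tfrac92\mathbb EZ^2\le43n+31\le74n.$$
By (1), $\|A-\bar{\boldsymbol h}\|\le d_{\boldsymbol y}\le\min\{1,\varepsilon L_{\boldsymbol\beta}\}$, which gives the regret bound.

For the remark on rounding, let $i,i'$ be nearest integers to reals $a,a'$. Since $(i'-a')^2\le(i-a')^2$,
$$(i'-a)^2-(i-a)^2\le2(i'-i)(a'-a)\le2|a'-a|(1+|a'-a|).$$
Apply this to each coordinate, where $|a'-a|\le Td_{\boldsymbol y}$. After normalization, the excess risk is at most $2\mathbb Ed_{\boldsymbol y_T}\le18\varepsilon\sqrt n$. ∎

### B.5 Proof of Theorem 5

We first isolate the statistical argument that the two constructions share.

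Let $\nu_{a,t}$ be a smooth family of strictly positive distributions on a finite alphabet, defined for $(a,t)$ near $(0,0)$. Let $J$ be its Fisher information matrix at $(0,0)$, and assume
$$J_{12}=\sum\frac{\partial_a\nu\,\partial_t\nu}\nu\ne0.$$

**Lemma 9 (Confounding).** *Given this family and $\alpha,\gamma>0$, there are $\kappa,c>0$ with the following property. Consider instances with $n\to\infty$, integers $M\ge\gamma n$, and parameters $\boldsymbol\beta_\tau$, $\tau\in[0,1]$, with a common recovery rate and infection hazards $(1+\tau/\sqrt M)\lambda_0$. Both $\lambda_0$ and $T$ may depend on $n$.*

*Let $\mathcal Y$ be a set of snapshots, identified with the pairs consisting of a word of $M$ letters and a remainder. Let $Q_{x,\tau}$ be a law on $\mathcal Y$ under which the letters are i.i.d. $\nu_{x/\sqrt M,\,\tau/\sqrt M}$ and the remainder is independent, with a law not depending on $x$ or $\tau$. Suppose that an event $\mathcal G$ and a bit $X$ satisfy, uniformly in $\tau$:*

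1. *$P_{\boldsymbol\beta_\tau}[\mathcal G,\,X=x,\,\boldsymbol y_T=\boldsymbol y]=(\alpha+o(1))Q_{x,\tau}[\boldsymbol y]$, uniformly in $x\in\{0,1\}$ and $\boldsymbol y\in\mathcal Y$.*
2. *$P_{\boldsymbol\beta_\tau}[\mathcal G^c,\,\boldsymbol y_T\in\mathcal Y]=o(1)$.*
3. *There are a number $H\ge\gamma T$ and a set $\mathcal W$ of at least $\gamma n$ nodes such that $|h_u^{\mathtt I}-HX|\le\kappa H$ on $\mathcal G$ for all $u\in\mathcal W$.*

*Then, for all large $n$ and every $\varepsilon>0$, some $\tau$ satisfies $\mathcal R(\boldsymbol\beta_\tau,\varepsilon)\ge c\min\{1,n\varepsilon^2\}$.*

*Proof.* The positive constants below depend only on the family, $\alpha$ and $\gamma$. Write $Q=Q_{0,0}$. Let $\mathcal S$ consist of the snapshots in the support of $Q$ whose letter counts are all within $C\sqrt M$ of their $Q$-means. By Chebyshev's inequality, we can choose $C$ so that $Q[\mathcal S]\ge2/3$. Taylor's theorem gives, uniformly on $\mathcal S$ and in $x,\tau$,
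$$\log\frac{Q_{x,\tau}[\boldsymbol y]}{Q[\boldsymbol y]}=x\zeta_1+\tau\zeta_2-\tfrac12\big(J_{11}x^2+2J_{12}x\tau+J_{22}\tau^2\big)+o(1),$$
where the normalized scores $\zeta_1(\boldsymbol y),\zeta_2(\boldsymbol y)$ are bounded on $\mathcal S$. By assumption 1,
$$P_{\boldsymbol\beta_\tau}[\boldsymbol y]\ge c_1Q[\boldsymbol y]\qquad\text{for all }\boldsymbol y\in\mathcal S,\ \tau\in[0,1].\tag{4}$$

Put $p_\tau=Q_{1,\tau}/(Q_{0,\tau}+Q_{1,\tau})$. Its log-odds are $\zeta_1-J_{11}/2-J_{12}\tau+o(1)$. They are bounded on $\mathcal S$ and $J_{12}\ne0$, so $|p_1-p_0|\ge c_2$ on $\mathcal S$. Set $\kappa=c_2/8$.

By assumption 2, (4) and Markov's inequality, there is $\mathcal S'\subseteq\mathcal S$ with $Q[\mathcal S']\ge1/2$ on which $P_{\boldsymbol\beta_\tau}[\mathcal G^c\mid\boldsymbol y]=o(1)$ uniformly, for $\tau\in\{0,1\}$. For $\boldsymbol y\in\mathcal S'$, $u\in\mathcal W$ and $\tau\in\{0,1\}$, assumptions 1 and 3 give
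$$|\bar h_u^{\mathtt I}(\boldsymbol\beta_\tau,\boldsymbol y)-Hp_\tau(\boldsymbol y)|\le\kappa H+o(H).$$
So the posterior means at $\tau=0$ and $\tau=1$ differ by at least $c_2H/2$. Define the pseudometric
$$\rho(\tau,\tau'):=\Big(\sum_{\boldsymbol y\in\mathcal S'}Q[\boldsymbol y]\,\|\bar{\boldsymbol h}(\boldsymbol\beta_\tau,\boldsymbol y)-\bar{\boldsymbol h}(\boldsymbol\beta_{\tau'},\boldsymbol y)\|^2\Big)^{1/2}.$$
We have shown that $\rho(0,1)\ge c_3$.

Split $[0,1]$ into $N=\lceil1/(\varepsilon\sqrt M)\rceil$ equal intervals. By the triangle inequality, one of them, $[\tau,\tau']$, has $\rho(\tau,\tau')\ge c_3/N$. The estimate $\boldsymbol\beta_\tau$ has error at most $\varepsilon$ whether the truth is $\boldsymbol\beta_\tau$ or $\boldsymbol\beta_{\tau'}$. For any method $A$, (4) and the inequality $\|A-\boldsymbol v\|^2+\|A-\boldsymbol v'\|^2\ge\frac12\|\boldsymbol v-\boldsymbol v'\|^2$ give
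$$\operatorname{Reg}_{\boldsymbol\beta_\tau}(A)+\operatorname{Reg}_{\boldsymbol\beta_{\tau'}}(A)\ge\frac{c_1c_3^2}{2N^2}\ge\frac{c_1c_3^2}8\min\{1,M\varepsilon^2\}.$$
Since $M\ge\gamma n$, the lemma follows. ∎

*Proof of Theorem 5(a).* Let $M=\lfloor n/5\rfloor$ and $\lambda_0=\lambda$. The graph consists of $M$ disjoint edges $\{u_i,v_i\}$, a clique on $C_0\cup C_1\cup\{w_1,\dots,w_M\}$ with $|C_0|=|C_1|=M$, and at most four isolated susceptible nodes.

Fix $p\in(0,1)$, to be chosen below, and draw a fair bit $X$. All nodes of $C_X$ and all $u_i$ are sources. Independently for each $i$, the node $v_i$ is a source with probability $p+X/\sqrt M$; otherwise $w_i$ is a source. There are always $3M$ sources.

The $i$th letter is the final state of $(u_i,v_i)$. Let $f$ be its law when $v_i$ is a source, and $g_\lambda$ its law otherwise. The law $f$ does not depend on $\lambda$. On the letters of positive probability, put
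$$\nu_{a,t}=(p+a)f+(1-p-a)g_{(1+t)\lambda},\qquad\text{so that}\qquad J_{12}=\sum\frac{(f-g_\lambda)(1-p)\lambda\,\partial_\lambda g_\lambda}{pf+(1-p)g_\lambda}.$$
Letters in which $v_i$ is susceptible have $f=0$. Their total contribution is $-\lambda\,\partial_\lambda\mathbb Ee^{-\lambda\Theta}>0$, where $\Theta\ge1$ is the number of steps at whose start $u_i$ is infected. All other letters have $f>0$, so their contribution tends to $0$ as $p\to1$. Fix $p$ with $J_{12}>0$.

Let $\mathcal G$ be the event that every clique node has $h^{\mathtt I}\le1$. Given any initial state, it has probability at least $1-3Mq^M$ and is independent of the letters. Given $\mathcal G$, every clique node starts its recovery trials in step $1$. So the final clique states are i.i.d., with a law that depends on neither the initial state nor $\tau$. They form the remainder.

Let $\mathcal Y$ be the set of snapshots possible on $\mathcal G$. Assumptions 1 and 2 hold with $\alpha=1/2$. On $\mathcal G$, we have $h_u^{\mathtt I}=X$ for all $u\in C_0$. Apply Lemma 9 with $\mathcal W=C_0$, $H=1$ and $\gamma=\min\{1/6,1/T\}$. ∎

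*Proof of Theorem 5(b).* **The graph.** Take $T_0\ge8$, and put
$$K=\lfloor\sqrt n/2\rfloor,\quad M=K^2,\quad\lambda_0=1/K,\quad j=\lfloor T/2\rfloor-1,\quad\ell=2j+1.$$
Below, "joined" means completely joined, and consecutive layers of each chain are joined. The graph consists of:

- a chain of layers $C_0,\dots,C_\ell$, and one node $z$ joined to $C_0$;
- a chain $U_{j+1},\dots,U_{T-1}$, whose first layer is joined to $C_j\cup C_{j+1}$;
- a chain $U'_{j+1},\dots,U'_{T-1}$, whose first layer is joined to $C_j$;
- $M$ *probes*, joined to $U_{T-1}\cup U'_{T-1}$.

We set $|U_{T-1}|=K$ and $|U'_{T-1}|=1$. All other layers except $C_0$ and $C_\ell$ have $\lceil n^{0.9}\rceil$ nodes, which is $o(n)$ in total. The layers $C_0$ and $C_\ell$ share the remaining nodes as equally as possible, so each has $(3/8+o(1))n$ nodes.

We use the following distances.

| From a node of | to the opposite end layer | to $U_{T-1}$ | to $U'_{T-1}$ | to the probes |
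|---|---|---|---|---|
| $C_0$ | $\ell$ | $T-1$ | $T-1$ | $T$ |
| $C_\ell$ | $\ell$ | $T-1$ | $T$ | $T$ |

Since $\ell\le T-1$, all nodes are within distance $T$ of every node of $C_0\cup C_\ell$. The distance from a probe to $z$ is $T+1$.

**The good event.** Let $\mathcal G$ be the event that:

- the source lies in $C_0\cup C_\ell$;
- each non-probe at distance $d\ge3$ from the source is infected at time $d$; and
- each node at distance at most $2$ is infected by time $7$.

Given a source in $C_0\cup C_\ell$, we claim that $\mathcal G$ has probability $1-o(1)$, uniformly in $\tau$ and $T$. The infection rate is $(2+o(1))n^{-1/2}$. By Chebyshev's inequality, with probability $1-o(1)$ the layer next to the source has at least $n^{0.4}$ infected nodes at time $1$, and the following layer has at least $n^{0.8}$ at time $2$.

A node with at least $n^{0.8}$ infected neighbors escapes infection in one step with probability at most $e^{-n^{0.3}}$. By a union bound over nodes and steps, with probability $1-o(1)$ no such escape occurs. The layer at distance $3$ is then fully infected at time $3$. Each non-probe at distance $d\ge4$ is joined to a layer of at least $n^{0.9}$ nodes at distance $d-1$, so by induction it is infected at time $d$. The infection also sweeps back from the third layer over all nodes at distance at most $2$ within four more steps. This proves the claim.

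**The assumptions of Lemma 9.** Let $X=1$ if the source is in $C_0$, and $X=0$ otherwise. Let $\mathcal Y$ consist of the snapshots in which all non-probes are infected. The letters are the probe states, and the remainder is trivial.

Given $\mathcal G$ and $X$, each probe is exposed only in the last step, to exactly $K+X$ infected neighbors. So the letters are i.i.d. $\nu_{X/K,\,\tau/K}$, where
$$\nu_{a,t}=\operatorname{Bernoulli}\big(1-e^{-(1+a)(1+t)}\big),\qquad J_{12}=\frac1{e-1}.$$
This gives assumption 1 with $\alpha=3/8$.

A probe source cannot infect $z$ by time $T$, so it cannot produce a snapshot in $\mathcal Y$. The other sources outside $C_0\cup C_\ell$ have total probability $o(1)$. With the claim, this gives assumption 2.

Finally, on $\mathcal G$ we have $|h_u^{\mathtt I}-\ell X|\le7$ for all $u\in C_\ell$. Take $\mathcal W=C_\ell$, $H=\ell\ge T-2$ and $\gamma=1/5$. The family $\nu$ does not depend on $n$ or $T$, so $\kappa$ and $c$ are absolute. Assumption 3 holds once $\kappa(T_0-2)\ge7$. ∎

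### B.6 Proof of Theorem 6

It is NP-hard to decide whether a graph $\Gamma$ on $p$ nodes has a dominating set of size $s$ [12]. We may assume $1\le s\le p/2$. Indeed, isolated nodes can be removed after adjusting $s$, and then the smaller color class of a spanning forest is a dominating set.

Add a node $u$ adjacent to all of $\Gamma$, and attach $M=(8p^2)^{\lceil1/\delta\rceil}$ leaves to $u$. Let $T=1$, and let $\pi$ be uniform on source sets of size $s$. In the snapshot, the leaves are susceptible and the other $p+1$ nodes are infected. Put $N=p+1-s$ and $\eta=4p^2/M$. Then $s\le p/2\le N\le p$. Since $M\le n\le2M$, we also have $\eta\le n^{-1+\delta}<1$.

Up to a factor independent of $b$, which includes $(1-r)^{p+1}$, the likelihood is $A(b)+B(b)$, where
$$A(b)=\sum_{S\not\ni u}\ \prod_{v\notin S}\big(1-q^{d_S(v)}\big),\qquad B(b)=q^M\sum_{S\ni u}\ \prod_{v\notin S}\big(1-q^{d_S(v)}\big).$$
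Here $S$ ranges over the $s$-subsets of the $p+1$ infected nodes, $v$ ranges over the other $N$ infected nodes, and $d_S(v)$ counts the neighbors of $v$ in $S$. We have $B>0$ on $(0,1)$, so the snapshot is feasible. Each factor is at most $sb$, and $b^Nq^M$ is maximized at $b=N/(N+M)$. Hence
$$B(b)\le2^p(sN/M)^N\le\eta^N.$$

*Suppose that there is no dominating set of size $s$.* Then $A\equiv0$. For $d\ge1$, the function $(1-q^d)/b=1+q+\dots+q^{d-1}$ is positive and nonincreasing in $b$. So $B$ is $b^Nq^M$ times a positive nonincreasing function, and every maximizer is at most $N/(N+M)\le\eta$. Also $u$ must be a source, so $\bar h_u^{\mathtt I}=0$.

*Suppose that there are $a\ge1$ dominating sets of size $s$.* Then $A(1)=a$, and the factor belonging to $u$ gives $A(b)\le a(1-q^s)$. A maximizer satisfies $a\le a(1-q^s)+\eta^N$. Thus $q^s\le\eta^N\le\eta^s$, that is, $b\ge1-\eta$. At $b=1/2$, we have $A\ge2^{-N}$ and $B\le2^{p-M}$, so
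$$\bar h_u^{\mathtt I}=\frac A{A+B}\ge1-2^{2p-M}\ge1-2^{-n/4}.$$
The construction has polynomial size, which proves both parts. ∎

## Appendix C. Limitations & Future Work

Theorem 5 is a worst-case statement, and its graphs are dense. It does not contradict the robustness observed in [1, 2], and it would be useful to identify graph classes on which the required accuracy does not depend on $n$. Theorem 4 assumes that the snapshot comes from the model, whereas Theorems 1 and 3 need only feasibility. We have not shown that the logarithmic factor in Theorem 3 is necessary. Finally, our guarantees concern exact posterior means. By Theorem 6(b), approximating them in polynomial time requires further assumptions on the instance, unless $\mathrm P=\mathrm{NP}$.
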